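# Crossing the Information Bottleneck: Sharp Depth Bounds for $\ell_p$-Stable Filters on Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The PatchGT architecture is motivated by a bottleneck bound. If a balanced cut of an $n$-node regular graph has $m$ edges, a GNN with normalized layers needs depth $\Omega(N)$, where $N=n/m$, to carry a signal across it. We determine what becomes of this bound when only the end-to-end map has to be stable. We study polynomial filters that are contractions in $\ell_p$ on all regular graphs of a fixed degree $\tau\ge3$. For $p\neq2$, the least depth at which such a filter can have constant impact across some such cut is
$$\Theta\big(N^{1/\nu(p)}\big),\qquad \nu(p)=2-\tfrac2\pi\arcsin\big|1-\tfrac2p\big| .$$
The lower bound holds on every $\tau$-regular graph and for every bounded perturbation. The depth is linear for $p=1$ and of order $N^{3/5}$ for $p=4$, and its exponent tends to $1/2$ as $p\to2$. At $p=2$ itself the answer drops to $\Theta(\log N)$. One explicit graph family attains all these bounds. The lower bounds also apply to Jacobians of stable nonlinear networks at constant inputs, and we show that they fail at general inputs.

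## 1 Introduction

Many graph learning tasks require information to travel between loosely connected parts of a graph. Message passing does this poorly, a difficulty known as over-squashing [2]. Gao, Han, Huang, Wang and Liu [1] quantify it to motivate their Patch Graph Transformer (PatchGT). For a regular graph with $m$ edges between a node set $S$ and its complement $T$, they bound the relative impact of $S$ on $T$ after $L$ layers by $2mL/|T|$. They then bypass the cut by passing messages between graph patches.

Their bound constrains the norm of every layer. Some constraint is needed, since any leak across the cut could otherwise be amplified. However, a user of the network cares about the stability of the whole map, and a stable map may use large weights that cancel. Stability can also be measured in different norms. This raises a question: *how many layers does it take to cross a bottleneck if the network only has to be stable end to end?*

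We answer this question for polynomial filters in every $\ell_p$ norm. Throughout, stability is required on all regular graphs of a fixed degree $\tau\ge3$. Our contributions are the following.

- For $p\ne2$, constant impact across a balanced cut requires depth $\Omega((n/m)^{1/\nu(p)})$, whatever the graph and the perturbation (Theorem 1). The main construction is a family of trees of maximum degree three whose $\ell_p$ eigenvalues fill, near zero, the widest possible sector.

- This exponent is attained whenever the spectral gap is of order $m/n$ (Theorem 2). The linear depth of [1] is therefore the right answer for stable filters exactly when $p\in\{1,\infty\}$.

- For $p=2$, we construct graphs on which a stable filter crosses the cut in $O(\log(n/m))$ layers (Theorem 3). The square-root barrier familiar from Chebyshev acceleration holds for the uniform perturbation, but not for all perturbations.

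- The lower bounds extend to Jacobians of stable nonlinear networks at constant inputs, and to expected Jacobians at i.i.d. inputs on graphs of large girth. An example shows that some restriction on the input is necessary (Theorem 4).

## 2 Related Work

The closest earlier result is Proposition 1 of [1]. Other analyses of over-squashing also start from bounds on individual layers, and relate sensitivity to curvature, effective resistance or commute time [3–5]. Recent work gives depth lower bounds for approximating particular propagation operators [6, 7]. We fix no target operator and constrain no individual layer.

Chebyshev polynomials give a quadratic acceleration of diffusion in $\ell_2$ [8], and are used in graph networks and propagation algorithms [9, 10]. Exponents determined by the angle of a complex domain go back to Szegő [11] and are known for iterative methods with sectorial operators [12, 13]. Theorem 2 adapts that idea. Eskenazis and Ivanisvili [14] use Szegő's inequality, with the angle complementary to ours, for low-degree functions on the hypercube.

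The angle $\arcsin|1-2/p|$ comes from the theory of symmetric Markov semigroups [15, 16], where it is known to be sharp for continuous examples. The principle that $L^p$ multipliers extend holomorphically on spaces of exponential growth is due to Clerc and Stein [17]. We need a quantitative version that reaches the full angle at a fixed degree. Our interpolation of off-diagonal resolvent bounds is in the spirit of Coulhon and Sikora [18]. The reduction of joined binary trees to a line is familiar from quantum walks [19]. To our knowledge, Theorems 1 and 3 and the resulting depth law are new.

## 3 Stable Graph Filters

### 3.1 Background

Fix $\tau\ge3$, and let $\mathcal G_\tau$ be the class of finite simple $\tau$-regular graphs. For $G\in\mathcal G_\tau$ with $n$ nodes and adjacency matrix $A$, put $P=A/\tau$ and $\Delta=I-P$. The spectrum of $\Delta$ lies in $[0,2]$, and $\lambda_2$ is its second smallest eigenvalue. A cut $(S,T)$ has $m\ge1$ crossing edges. It is *balanced* if $|S|=|T|$.

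A *filter of depth $L$* is a real polynomial $q$ of degree at most $L$, where $L\geq1$. It acts by $x\mapsto q(\Delta)x$, which takes $L$ rounds of message passing. Following [1], the *impact* of $S$ on $T$ is
$$\delta_{S\to T}=\max\Big\{\sum_{i\in T}|(q(\Delta)\alpha)_i| \;:\; \operatorname{supp}\alpha\subseteq S,\ \|\alpha\|_\infty\le1\Big\}.$$
The impact $\delta_{T\to T}$ is defined in the same way, with $\alpha$ supported on $T$.

In [1], both impacts are defined for ReLU networks and are maximized over weight matrices of $\ell_1$ operator norm at most one. After division by $(1+\tau)^L$, those networks are contractions in $\ell_1$.

### 3.2 Stability and crossing

A trained filter is applied to graphs that are not known in advance, so we measure its gain by
$$K_p(q)=\sup_{G\in\mathcal G_\tau}\|q(\Delta)\|_{p\to p}.$$
This norm is the same over real and complex vectors. We call $q$ *$p$-stable* if $K_p(q)\le1$. Since $q(\Delta)$ is symmetric, $K_p=K_{p'}$ for conjugate exponents.

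A $p$-stable filter has $\delta_{T\to T}\le|T|$ by Hölder's inequality. It *crosses the cut with strength $\eta$* if $\delta_{S\to T}\ge\eta|T|$. The relative impact $\delta_{S\to T}/\delta_{T\to T}$ is then at least $\eta$. We write
$$\theta=\arcsin|1-2/p|,\qquad \nu=\nu(p)=2-2\theta/\pi\in[1,2].$$
Unless stated otherwise, positive constants $c,C,\kappa$ depend only on $p$ and $\tau$.

**Regularizing a graph.** Let $H$ have maximum degree at most $\tau$, and put $\Delta_H=(D_H-A_H)/\tau$, where $D_H$ is the degree matrix. Form $\widehat H$ from $2\tau$ copies of $H$, indexed by $\mathbb Z_\tau\times\{0,1\}$. For each node $x$, join its copy $(a,0)$ to its copies $(a+j,1)$ for $0\le j<\tau-\deg x$. Then $\widehat H$ is simple and $\tau$-regular. On functions that agree across the copies, its Laplacian acts as $\Delta_H$.

**The double tree.** For $h\geq1$, let $H_h$ consist of two complete binary trees of depth $h$ with their roots joined by an edge. Put $G_h=\widehat{H_h}$. The two trees give a balanced cut of $G_h$ with $m=2\tau$ and $n/m=2^{h+2}-2$.

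## 4 Theoretical Analysis

We state the results here and explain the ideas. Complete proofs are in the appendix.

### 4.1 The bottleneck for $p\ne2$

**Theorem 1.** *Let $p\in[1,\infty]$ with $p\ne2$. There are $C,\kappa>0$ such that, for every $G\in\mathcal G_\tau$, every cut, and every $p$-stable filter of depth $L$,*
$$\delta_{S\to T}\le C\,n\Big(\frac{mL^{\nu}}{n}\Big)^{\kappa}.$$
*For $p\in\{1,\infty\}$ we have $\delta_{S\to T}\le mL/\tau$.*

Stability on other graphs restricts what the filter can do on $G$. An infinite tree can have complex eigenvalues in $\ell_p$, and a stable filter is bounded by one at each of them. For $2<p<\infty$, we design trees whose eigenvalues approach the rays $\arg z=\pm\theta$ at the origin. Boundedness there forces boundedness on a disc of radius about $L^{-\nu}$. A contour integral then turns this into a bound on the impact.

### 4.2 Attaining the bound

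**Theorem 2.** *Let $p\in[1,\infty]$, $0<\varepsilon<1/2$ and $0<\gamma\le2$. There is a $p$-stable filter of depth $O_{p,\varepsilon}(\gamma^{-1/\nu})$ with the following property. For every $G\in\mathcal G_\tau$ with $\lambda_2\ge\gamma$ and every balanced cut, both $\delta_{S\to T}$ and $\delta_{T\to T}$ are within $\varepsilon n$ of $n/4$. Moreover, the double tree $G_h$ has $\lambda_2\ge c\,m/n$.*

On graphs with $\lambda_2\ge c\,m/n$, the relative impact can thus be brought arbitrarily close to one at depth $O((n/m)^{1/\nu})$. The filter approximates personalized PageRank.

### 4.3 The exceptional norm $p=2$

Letting $p\to2$ in Theorem 1 suggests a depth lower bound of $\sqrt{n/m}$ in $\ell_2$. No such bound holds.

**Theorem 3.**

*(a) There is an absolute constant $\eta_0\in(0,1/4]$ such that, for every $h$, a $2$-stable filter of depth $O(h)$ crosses the cut of $G_h$ with strength $\eta_0$.*

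*(b) For every $G\in\mathcal G_\tau$, every cut, and every $2$-stable filter of depth $L$,*
$$\delta_{S\to T}\le m\tau^L\qquad\text{and}\qquad \sum_{i\in T}|(q(\Delta)\mathbf 1_S)_i|\le L\sqrt{m|T|}.$$

In part (a), a perturbation on the leaves of $S$ launches a wave that concentrates on the bridge and then spreads over $T$. The filter selects a band of frequencies in the interior of the spectrum. For $p\ne2$, stability bounds the filter in a complex neighbourhood of that band, which rules out the necessary oscillation.

Together the three theorems give the depth law.

**Corollary 1.** *Fix $\tau\ge3$, $p\in[1,\infty]$ and $0<\eta\le\eta_0$. Let $D_p(N)$ be the least depth of a $p$-stable filter that crosses, with strength $\eta$, some balanced cut with $n/m\ge N$ in some $\tau$-regular graph. As $N\to\infty$,*
$$D_p(N)=\begin{cases}\Theta(N^{1/\nu(p)}),&p\ne2,\\ \Theta(\log N),&p=2.\end{cases}$$
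*The double trees attain the bound for every $p$.*

### 4.4 Nonlinear networks

An *$L$-layer network* updates each node $L$ times, using its own state and the multiset of its neighbours' states. Its output at a node is therefore a fixed function $F$ of the features on the depth-$L$ computation tree. We call the network *$(p,K)$-stable* if it is $K$-Lipschitz in the entrywise $\ell_p$ norm on every graph in $\mathcal G_\tau$. Jacobians are taken between one input channel and one output channel.

**Theorem 4.** *For a $(p,K)$-stable $L$-layer network, each of the following matrices equals $q(\Delta)$ for a filter of depth $L$ with $K_p(q)\le K$:*

*(a) the Jacobian at an input that is the same at all nodes, if $F$ is differentiable there;*

*(b) the expected Jacobian at i.i.d. node features with a density, on graphs of girth greater than $2L+1$.*

*In contrast, for each $h$ there is a network with $4h+2$ layers that is $(p,2)$-stable for every $p$ and whose Jacobian, at a suitable nonconstant input on $G_h$, has $\delta_{S\to T}\ge|T|/2$.*

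In cases (a) and (b), Theorems 1 and 3(b) therefore hold with an extra factor $K$.

## 5 Conclusion and Limitations

For stable polynomial filters on regular graphs, the norm in which stability is measured determines the least depth at which a bottleneck can be crossed. The linear depth in the PatchGT analysis corresponds to $p\in\{1,\infty\}$. Every other norm permits a polynomial saving, and only $\ell_2$ permits an exponential one.

Unlike the layerwise bound of [1], our lower bounds concern filters and Jacobians. We do not know whether they extend to finite perturbations of a constant input in a stable nonlinear network. We have not optimized $\kappa$, which does not affect the depth exponent. The logarithmic depth in Theorem 3 is proved for the double trees, not for every graph of small diameter.

## A Appendix

### A.1 Proof of Theorem 1

We begin by transferring stability to infinite graphs.

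**Lemma 1.** *Let $q$ be $p$-stable, with $p<\infty$.*

*(i) If $H$ is a countable graph of maximum degree at most $\tau$, then $\|q(\Delta_H)\|_{p\to p}\le1$. In particular, $|q(z)|\le1$ whenever $\Delta_Hu=zu$ for some nonzero $u\in\ell_p$.*

*(ii) The filter $q(2-\cdot)$ is $p$-stable.*

*Proof.* For finite $H$, apply stability on $\widehat H$ to functions that agree across the copies. For infinite $H$ and finitely supported $u$, the vector $q(\Delta_H)u$ can be computed in a large finite induced subgraph. Such $u$ are dense in $\ell_p$, which proves (i).

For (ii), take the bipartite double cover of $G$. On functions that are odd under exchange of the two sheets, its Laplacian acts as $I+P=2-\Delta$. ∎

**The case $p\in\{1,\infty\}$.** By duality take $p=1$. Let $Z_r$ be the transition matrix of the $r$-step non-backtracking walk. It is a polynomial of degree $r$ in $\Delta$ whose coefficients depend only on $\tau$ and $r$. Write $q(\Delta)=\sum_{r\le L}a_rZ_r$.

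On the infinite $\tau$-regular tree, the $Z_r$ map a point mass to probability vectors with disjoint supports. Lemma 1 gives $\sum_r|a_r|\le1$.

On $G$, start one walk at every node. At each step, the expected number of walks on any directed edge is $1/\tau$. Hence $\langle\mathbf 1_T,Z_r\mathbf 1_S\rangle\le rm/\tau$, and so $\delta_{S\to T}\le mL/\tau$.

**The remaining cases.** By duality, assume for the rest of A.1 that $2<p<\infty$. Then $0<\theta<\pi/2$. Let $q$ be $p$-stable of depth $L$.

**Lemma 2.** *There are constants $r_0,C_0>0$ such that $|q|\le1$ on*
$$\Sigma=\{re^{i\psi}:\ 0\le r\le r_0,\ |\psi|\le\theta-C_0\sqrt r\}.$$

*Proof.* For each nonzero $z\in\Sigma$ we construct a tree with $\ell_p$ eigenvalue $z$. The point $z=0$ then follows by continuity.

*The tree.* Let $w(x)=(1-x/2)^{-2}$, which maps $[0,1]$ onto $[1,4]$. For a large integer $\ell$, choose $\mu_1,\dots,\mu_\ell\in\{1,4\}$ as follows. Write $d_j=\sum_{i\le j}(\mu_i-w(i/\ell))$, with $d_0=0$. Take $\mu_j=4$ if $j<\ell$ and $d_{j-1}<0$, and take $\mu_j=1$ otherwise. By induction $|d_j|\le3$ for $j<\ell$, and hence $|d_\ell|\le6$.

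A *comb* is a path on nodes $1,\dots,\ell$, with a pendant path of three further nodes attached at each $j$ with $\mu_j=4$. Take one comb for each node of the infinite rooted binary tree. Join node $\ell$ of each comb to node $1$ of its two children. The resulting tree $H$ has maximum degree three.

*The recurrence.* We solve $\Delta_Hu=zu$, where $\tau z=\zeta/\ell^2$ and $|\zeta|\le1$, with $u$ identical on all combs of one generation. Within a comb, let $u_1,\dots,u_\ell$ be the values on the path. Let $u_0$ be the adjacent value in the parent and $u_{\ell+1}$ the adjacent value in either child. Put
$$v_j=\ell(u_{j+1}-u_j)\quad(0\le j<\ell),\qquad v_\ell=2\ell(u_{\ell+1}-u_\ell).$$

For large $\ell$, the three equations on a pendant path at $j$ have a unique solution, and its three values are $(1+O(\ell^{-2}))u_j$. Adding those equations to the equation at $j$ gives, for $1\le j\le\ell$,
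$$u_j=u_{j-1}+\frac{v_{j-1}}\ell,\qquad v_j=v_{j-1}-\frac\zeta\ell\big(\mu_j+O(\ell^{-2})\big)u_j .$$
The next generation starts from $(u_\ell,v_\ell/2)$. Let $M_\ell(\zeta)$ be the matrix taking $(u_0,v_0)$ to this pair. Starting the root comb from $(1,0)$ accounts for its missing parent and defines a nonzero solution on $H$.

*The limit.* Put $\tilde v_j=v_j+\zeta d_ju_j/\ell$. Since the $d_j$ are bounded,
$$\binom{u_j}{\tilde v_j}=\left[I+\frac1\ell\begin{pmatrix}0&1\\-\zeta w(j/\ell)&0\end{pmatrix}+O(\ell^{-2})\right]\binom{u_{j-1}}{\tilde v_{j-1}} .$$
This is an Euler scheme for $u''=-\zeta wu$. Therefore $M_\ell(\zeta)=M(\zeta)+O(1/\ell)$ uniformly in $|\zeta|\le1$, where $M(\zeta)$ takes $(u(0),u'(0))$ to $(u(1),u'(1)/2)$. The matrix $M(\zeta)$ is Lipschitz in $\zeta$ on this disc.

If $\sigma(1-\sigma)=4\zeta$, then $(1-x/2)^\sigma$ solves the differential equation. It follows that $(1,-\sigma/2)$ is an eigenvector of $M(\zeta)$ with eigenvalue $2^{-\sigma}$.

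*Choosing $\ell$.* Let $z=re^{i\psi}$ with $|\psi|\le\theta-C_0\sqrt r$, and put $\zeta_\psi=\frac18e^{i\psi}\cos\psi$. The two roots for $\zeta_\psi$ are $\sigma_\pm=(1\pm ie^{i\psi})/2$. Since $(1-\sin\theta)/2=1/p$,
$$\operatorname{Re}\sigma_\pm\ge\frac{1-|\sin\psi|}2\ge\frac1p+\frac{\cos\theta}2\,C_0\sqrt r .$$
Also $|\sigma_+-\sigma_-|=1$, so the eigenbasis of $M(\zeta_\psi)$ has bounded condition number.

Let $\ell$ be the integer nearest to $\sqrt{\cos\psi/(8\tau r)}$. Then $1/\ell=O(\sqrt r)$ and $\zeta=\tau z\ell^2=\zeta_\psi+O(\sqrt r)$. The spectral radius of $M_\ell(\zeta)$ is thus at most
$$2^{-1/p-cC_0\sqrt r}+C\sqrt r,$$
with $c,C$ independent of $C_0$. Choose $C_0$ large and then $r_0$ small, so that this is less than $2^{-1/p}$. Generation $g$ has $2^g$ combs, so $u\in\ell_p$. Lemma 1 gives $|q(z)|\le1$. ∎

**Lemma 3.** *Every $\lambda\in(0,2)$ has a complex neighbourhood, independent of $q$, on which $|q|\le1$.*

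*Proof.* By Lemma 1(ii) assume $\lambda\le1$, and put $x=\tau\lambda$. It suffices to find a periodic tree with branching number $b\ge2$ whose transfer matrix at $\lambda$ has spectral radius $b^{-1/2}$. For complex $z$ near $\lambda$, the radius then stays below $b^{-1/p}$. The radial solution lies in $\ell_p$, and Lemma 1 applies.

If $x\ge1$, take the rooted $b$-ary tree with $b+1=\max(3,\lceil x\rceil)\le\tau$. The radial recurrence is
$$bu_{g+1}-(b+1-x)u_g+u_{g-1}=0 .$$
Since $|b+1-x|\le2<2\sqrt b$, both characteristic roots have modulus $b^{-1/2}$.

If $x<1$, write $x=2-2\cos\xi$ with $0<\xi<\pi/3$. Take the tree of Lemma 2 without pendant paths, and choose $\ell$ with $|\ell\xi-\pi/2|\le\xi/2$. The transfer matrix for $(u_0,u_1-u_0)$ is
$$\begin{pmatrix}1&0\\0&1/2\end{pmatrix}\begin{pmatrix}1&1\\-x&1-x\end{pmatrix}^{\ell}.$$
Its determinant is $1/2$. Its trace is $\frac32\cos\ell\xi+\frac12\tan(\xi/2)\sin\ell\xi$, which has modulus at most $\frac34+\frac12<\sqrt2$. Both eigenvalues therefore have modulus $2^{-1/2}$. ∎

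The next lemma is a Szegő-type estimate. We prove it directly because $\Sigma$ has curved sides.

**Lemma 4.** *There are constants $r_1,C>0$, with $r_1\le r_0$ and $C_0\sqrt{r_1}\le\theta/2$, such that $|q(z)|\le\exp(CL|z|^{1/\nu})$ for $|z|\le r_1$.*

*Proof.* Take $r_1<1$ small and let $U=\{|z|<r_1\}\setminus\Sigma$. With principal branches, the function
$$\Psi(z)=\operatorname{Re}\big[(-z)^{1/\nu}-(-z)^{1/\nu+1/4}\big]$$
is harmonic on $U$ and continuous on $\overline U$. For nonzero $z\in\overline U$, put $r=|z|$ and $s=|\arg(-z)|/\nu$. Since $\pi-\theta=\nu\pi/2$, we have $s\le\pi/2+C_0\sqrt r$. Moreover,
$$\Psi(z)=r^{1/\nu}\big[\cos s-r^{1/4}\cos((1+\nu/4)s)\big].$$

Let $c_1=\cos(4\pi/9)$. If $s\le4\pi/9$, the bracket is at least $c_1-r^{1/4}$. Otherwise $(1+\nu/4)s\in[5\pi/9,\pi]$, and the bracket is at least $c_1r^{1/4}-C_0\sqrt r$. For small enough $r_1$ we obtain
$$\tfrac12c_1r^{1/\nu+1/4}\le\Psi(z)\le2r^{1/\nu}\qquad\text{on }\overline U.$$

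Since $|q|\le1$ on $[0,r_1]$, Bernstein's growth inequality gives $|q|\le6^L$ on $|z|=r_1$. On the rest of $\partial U$ we have $|q|\le1$ by Lemma 2. Thus $\log|q|\le CL\Psi$ on $\partial U$, and the maximum principle extends this to $U$. On $\Sigma$ the claim is Lemma 2. ∎

We now choose a contour. The map
$$z(s)=\frac2{1-e^s}$$
takes the strip $|\operatorname{Im}s|<\pi$ conformally onto the complement of $[0,2]$ in the Riemann sphere. It satisfies $z(-s)=2-z(s)$ and $dz=\frac12z(z-2)\,ds$.

**Lemma 5.** *There are constants $\beta\in(0,\pi)$ and $C,C_1>1$ such that $|q(z(s))|\le C$ on the boundary $\Gamma$ of the rectangle*
$$|\operatorname{Re}s|\le R:=\log(C_1L^\nu),\qquad |\operatorname{Im}s|\le\beta .$$

*Proof.* By Lemma 1(ii) it suffices to treat $\operatorname{Re}s\ge0$. Take $C_1=1+2/r_1$. On the right side of the rectangle, $|z|\le2/(e^R-1)\le r_1L^{-\nu}$, so Lemma 4 applies.

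On the horizontal sides write $s=x\pm i\beta$, and require $\pi-\beta\le\theta/2$. Then $z=2/(1+e^{x\mp i(\pi-\beta)})$ satisfies $|\arg z|\le\theta/2$ and $|z|\le2e^{-x}$. Hence $z\in\Sigma$ for $x\ge\log(2/r_1)$.

As $\beta\to\pi$, the points with $0\le x\le\log(2/r_1)$ converge uniformly to a fixed compact subinterval of $(0,2)$. Lemma 3 covers them once $\beta$ is close enough to $\pi$. ∎

The last lemma brings in the cut. Fix real vectors $g$ and $\alpha$ with entries in $[-1,1]$, supported on $T$ and $S$ respectively. Define
$$\Phi(s)=z(z-2)\,g^\top(z-\Delta)^{-1}\alpha,\qquad z=z(s).$$

**Lemma 6.** *Let $\kappa=(\pi-\beta)/(\pi+\beta)$. For $|\operatorname{Im}s|\le\beta$,*
$$|\Phi(s)|\le Cn\big(me^{|\operatorname{Re}s|}/n\big)^\kappa .$$

*Proof.* Since $g^\top\alpha=0$, we may subtract $(z-1)g^\top\alpha$ from $\Phi$. This gives $\Phi(s)=g^\top\varphi_s(\Delta)\alpha$, where
$$\varphi_s(\lambda)=\frac{\lambda e^s-(2-\lambda)}{\lambda e^s+(2-\lambda)} .$$
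For $\lambda\in[0,2]$ we have $|\varphi_s(\lambda)|\le1/\cos(\operatorname{Im}s/2)$. Thus $\Phi$ is holomorphic on $|\operatorname{Im}s|<\pi$, including at $s=0$, and
$$|\Phi(s)|\le n/\cos(\operatorname{Im}s/2).\tag{1}$$

For real $s\ne0$, put $y=|1-z|=\coth(|s|/2)>1$. Counting crossings as in the case $p=1$ gives $|g^\top P^j\alpha|\le jm/\tau$. The Neumann series then yields
$$|\Phi(s)|\le(y^2-1)\sum_{j\ge1}jm\,y^{-j-1}=m\,\frac{y+1}{y-1}=me^{|s|}.\tag{2}$$

Fix $x_0\in\mathbb R$ and put $\beta'=(\pi+\beta)/2$. The function $\Phi(s)e^{-(s-x_0)^2}$ is bounded on the strip $0\le\operatorname{Im}s\le\beta'$. Its modulus is at most $2me^{|x_0|}$ on the lower edge by (2), and at most $Cn$ on the upper edge by (1). The three-lines theorem and conjugation symmetry give
$$|\Phi(x_0+iy_0)|\le Cn\big(me^{|x_0|}/n\big)^{1-|y_0|/\beta'}\qquad(|y_0|\le\beta).$$
The exponent is at least $\kappa$. This proves the claim when $me^{|x_0|}\le n$, and (1) proves it otherwise. ∎

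*Completion of the proof.* The curve $z(\Gamma)$ winds once around $[0,2]$. By Cauchy's formula and Lemmas 5 and 6,
$$|g^\top q(\Delta)\alpha|\le\frac1{4\pi}\int_\Gamma|q(z(s))|\,|\Phi(s)|\,|ds|\le Cn\Big(\frac{me^R}n\Big)^\kappa .$$
Here we used $\int_{-R}^Re^{\kappa|x|}dx\le2e^{\kappa R}/\kappa$. Since $e^R=C_1L^\nu$, maximizing over $g$ and $\alpha$ proves Theorem 1. ∎

### A.2 Proof of Theorem 2

We first approximate a resolvent.

**Lemma 7.** *For $p\in[1,\infty]$, $t\ge1$ and $0<\varepsilon<1/2$, there is a real polynomial $q$ of degree $O_p(t^{1/\nu}\log(1/\varepsilon))$ such that $\|q(\Delta)-(I+t\Delta)^{-1}\|_{p\to p}\le\varepsilon$ on every regular graph.*

*Proof.* If $p\in\{1,\infty\}$, or if $t$ is bounded by a constant, truncate the series
$$(I+t\Delta)^{-1}=\frac1{1+t}\sum_{j\ge0}\Big(\frac t{1+t}\Big)^jP^j.\tag{3}$$
By duality we may now assume $2\le p<\infty$, with $t$ large.

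*The sector estimate.* We recall the argument for the estimate of [15]. Write $a^*=\bar a|a|^{p-2}$, and let $\mathcal S=\{|\arg z|\le\theta\}\cup\{0\}$. Along a segment $a(x)=a_0+xb$ with $b\ne0$, wherever $a\neq0$,
$$b\,\frac{d}{dx}a(x)^*=\frac p2|a|^{p-2}|b|^2\Big(1+\big(1-\tfrac2p\big)\frac{\bar ab}{a\bar b}\Big)\in\mathcal S .$$
Since $\mathcal S$ is a convex cone, integration gives
$$\sum_i(\Delta u)_iu_i^*=\frac1\tau\sum_{\{i,j\}\in E}(u_i-u_j)(u_i^*-u_j^*)\in\mathcal S .$$
By Hölder's inequality, for every $s\in\mathbb C$,
$$\|(s+\Delta)u\|_p\ge\operatorname{dist}(-s,\mathcal S)\,\|u\|_p.\tag{4}$$

*A generating function.* For $|\xi|<1$ and a large constant $\Lambda$, define
$$s(\xi)=\frac{\Lambda(1-\xi)^\nu}{\xi(2-\xi)^2},\qquad \mathcal R(\xi)=\big(I+\Delta/s(\xi)\big)^{-1}.$$
We claim that this inverse exists and satisfies
$$\|\mathcal R(\xi)\|_{p\to p}\le\frac{2|1-\xi|}{1-|\xi|}.\tag{5}$$

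Put $v=1-\xi$. For small $|v|$ we have $\arg s=\nu\arg v-(1+O(|v|))\operatorname{Im}v$. Hence there is $v_0>0$, independent of $\Lambda$, such that $|\arg s|\le\nu|\arg v|$ when $|v|\le v_0$. The angle between $-s$ and $\mathcal S$ is then at least $\nu(\pi/2-|\arg v|)\ge\pi/2-|\arg v|$. By (4), $\|\mathcal R\|\le|v|/\operatorname{Re}v$, which implies (5). For $|v|\ge v_0$, choose $\Lambda$ so large that $|s|\ge4$. Then $\|\mathcal R\|\le2$, and (5) holds again.

The function $1/s$ is holomorphic in the disc, has real Taylor coefficients, and vanishes at $0$. Therefore $\mathcal R(\xi)=\sum_j\xi^jQ_j(\Delta)$, where $Q_j$ is a real polynomial of degree at most $j$ that does not depend on the graph.

*Truncation.* Choose $\xi_0=1-d\in(1/2,1)$ with $s(\xi_0)=1/t$. Then $d=\Theta(t^{-1/\nu})$. Let $J=\lceil1/d\rceil$, and for an integer $M\ge1$ put
$$\Omega(y)=y^M\Big(\frac1J\sum_{j=0}^{J-1}y^j\Big)^2=\sum_k\omega_ky^k,\qquad q=\sum_k\omega_k\sum_{j<k}\xi_0^jQ_j .$$
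We have $\deg q<M+2J$ and $\sum_k\omega_k=1$. Cauchy's formula for the Taylor remainder gives
$$\mathcal R(\xi_0)-q(\Delta)=\frac1{2\pi i}\oint_{|\xi|=1-d/2}\frac{\mathcal R(\xi)\,\Omega(\xi_0/\xi)}{\xi-\xi_0}\,d\xi .$$

On this circle $|1-\xi|\le3|\xi-\xi_0|$, so (5) gives $\|\mathcal R(\xi)\|/|\xi-\xi_0|\le12/d$. By Parseval's identity, the mean of $|\Omega(\xi_0/\xi)|$ is at most $e^{-Md/2}/J$. The error is therefore at most $12e^{-Md/2}$. Take $M=\lceil(2/d)\log(12/\varepsilon)\rceil$. ∎

*Proof of Theorem 2.* Apply Lemma 7 with error $\varepsilon'=\varepsilon/3$ and $t=1/(\varepsilon'\gamma)$. By (3) the resolvent is a contraction in $\ell_p$, so $q/(1+\varepsilon')$ is $p$-stable.

If $\lambda_2\ge\gamma$, the resolvent is within $\varepsilon'$ of $\mathbf 1\mathbf 1^\top/n$ in the $\ell_2$ operator norm. For all $g,\alpha$ with entries in $[-1,1]$, it follows that
$$\big|g^\top q(\Delta)\alpha-(g^\top\mathbf 1)(\mathbf 1^\top\alpha)/n\big|\le2\varepsilon'n .$$
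Both impacts of $q$ are thus within $2\varepsilon'n$ of $n/4$. Those of $q/(1+\varepsilon')$ are within $\varepsilon n$ of $n/4$.

It remains to bound the gap of $G_h$. Put $N=|H_h|=n/m$, and root $H_h$ at an endpoint $o$ of the bridge. An edge at depth $j\geq1$ has at most $N2^{-j}$ nodes below it. For a real function $u$ on $G_h$, let $\mathcal E=\sum_{\{i,j\}\in E}(u_i-u_j)^2$. Apply Cauchy–Schwarz along paths to $o$, with weight $(3/2)^j$ at depth $j$. In each copy $a$ this gives
$$\sum_x(u(x,a)-u(o,a))^2\le2N\mathcal E.\tag{6}$$

The copies of any leaf induce a connected graph, because $\tau-1\ge2$. Hence $\sum_{x\text{ leaf}}(u(x,a)-u(x,b))^2\le2\tau\mathcal E$ for any two copies $a,b$. There are at least $N/2$ leaves, so together with (6) this gives $(u(o,a)-u(o,b))^2\le C\mathcal E$. Using (6) once more, $u$ is within squared distance $CN\mathcal E$ of a constant. Thus $\lambda_2\ge c/N$. ∎

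### A.3 Proof of Theorem 3 and Corollary 1

**Part (a).** Divide $H_h$ into $k=2h+2$ levels, running from the leaves of $S$ to the leaves of $T$. Let $e_j$ be the indicator of level $j$, normalized in $\ell_2$. The operator $Y=\tau\Delta_{H_h}$ satisfies
$$Ye_j=a_je_j-b_{j-1}e_{j-1}-b_je_{j+1}.$$
Here $a_1=a_k=1$ and all other $a_j$ equal $3$. Also $b_0=b_k=0$, $b_{h+1}=1$, and all other $b_j$ equal $\sqrt2$.

Define polynomials by $\pi_0=0$, $\pi_1=1$ and
$$b_j\pi_{j+1}(x)=(a_j-x)\pi_j(x)-b_{j-1}\pi_{j-1}(x)\qquad(1\le j<k).$$
Then $\pi_k(Y)e_1=e_k$ and $\deg\pi_k=2h+1$. The recurrence gives $|\pi_k|\le C^h$ on $[0,2\tau]$.

All but at most three steps of the recurrence use one transfer matrix, with determinant $1$ and trace $(3-x)/\sqrt2$. On $I=[1/5,11/2]$, the modulus of this trace is at most $2.8/\sqrt2<2$. The powers of that matrix are therefore uniformly bounded on $I$. Hence $|\pi_k|\le B$ on $I$, for an absolute constant $B\ge1$.

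We next suppress the values outside $I$. Put $I_0=[1/4,5]$. By Weierstrass's theorem there is a fixed polynomial $w_0:[0,2\tau]\to[0,1]$ with $w_0\ge2/3$ on $I_0$ and $w_0\le1/3$ outside $I$. Let
$$W(x)=\Pr\big[\operatorname{Bin}(M,w_0(x))\ge M/2\big],$$
where $M$ is a large constant multiple of $h$. This is a polynomial of degree $O(h)$ that maps $[0,2\tau]$ into $[0,1]$. By Hoeffding's inequality, $W\ge1/2$ on $I_0$ and $W\le C^{-h}$ on $[0,2\tau]\setminus I$. The filter
$$q(\lambda)=\pi_k(\tau\lambda)W(\tau\lambda)/B$$
has depth $O(h)$ and is bounded by one on $[0,2]$. It is therefore $2$-stable.

The spectral measure of $Y$ at $e_k$ is a probability measure with first moment $1$ and second moment $3$. The function $(x-\frac14)(5-x)$ thus has mean $1$. It is less than $6$ on $I_0$ and negative elsewhere, so $I_0$ has measure at least $1/6$. Consequently,
$$e_k^\top q(\Delta_{H_h})e_1=\frac1B\,e_k^\top W(Y)e_k\ge\frac1{12B}.$$

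In $G_h$, let $\alpha$ be the indicator of all copies of the leaves of $S$. Summing the output over all copies of the leaves of $T$ gives
$$\delta_{S\to T}\ge\frac{2\tau\,2^h}{12B}\ge\frac{|T|}{24B}.$$
This proves (a) with $\eta_0=1/(24B)$.

**Part (b).** On each side of the cut, at most $m\tau^L$ nodes are within distance $L$ of the other side. Only these nodes contribute to $\delta_{S\to T}$. Cauchy–Schwarz gives the first bound.

For the second, Lemma 3 and Riesz–Thorin interpolation give
$$\max_{[0,2]}|q|\le K_p(q)\le K_2(q)^{2/p}K_\infty(q)^{1-2/p}\qquad(2<p<\infty).$$
Letting $p\to2$ shows that $|q|\le1$ on $[0,2]$. Markov's polynomial inequality gives $|q'|\le L^2$ there, so $(q(\lambda)-q(0))^2\le2L^2\lambda$. Hence
$$\|(q(\Delta)-q(0))\mathbf 1_S\|_2^2\le2L^2\,\mathbf 1_S^\top\Delta\mathbf 1_S=2L^2m/\tau\le L^2m .$$
Restrict this vector to $T$, where $q(0)\mathbf 1_S$ vanishes, and apply Cauchy–Schwarz. ∎

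**Corollary 1.** For the lower bounds, substitute $\delta_{S\to T}\ge\eta n/2$ into Theorem 1 or Theorem 3(b). For the upper bounds, take the least $h$ with $2^{h+2}-2\ge N$. On $G_h$, apply Theorem 2 with $\varepsilon=1/8$ if $p\ne2$, and Theorem 3(a) if $p=2$. ∎

### A.4 Proof of Theorem 4

The function $F$ is invariant under the automorphisms of the rooted computation tree, and these act transitively on each level.

**Constant inputs.** At a constant input, the partial derivative of $F$ with respect to a tree node depends only on its depth. The tree nodes at depth $r$ correspond to the non-backtracking walks of length $r$. By the chain rule, the Jacobian on any $G\in\mathcal G_\tau$ is $\sum_{r\le L}a_rZ_r$, with coefficients independent of $G$. Its norm is at most the Lipschitz constant $K$.

**Random inputs.** If the girth exceeds $2L+1$, each computation tree embeds in $G$, so its features are i.i.d. The function $F$ is Lipschitz and hence differentiable almost everywhere. By symmetry, its expected partial derivatives depend only on depth. The expected Jacobian is thus one fixed filter $q(\Delta)$ on all such graphs, and it has norm at most $K$ on them.

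Every graph in $\mathcal G_\tau$ has a finite cover of girth greater than $2L+1$, since free groups are residually finite. Lifting a function to the cover commutes with $q(\Delta)$ and multiplies its $\ell_p$ norm by a fixed factor. Therefore $K_p(q)\le K$.

**A nonconstant input.** Use two input channels $x$ and $y$, and a large parameter $\Lambda$. For $1\le j\le k=2h+2$, let $E_j$ be the diagonal matrix with entries $\max(0,1-|y_i/\Lambda-j|)$. Put
$$B_y=2^{-h}E_kAE_{k-1}\cdots AE_1,\qquad (M_y)_{ij}=\frac{(B_y)_{ij}}{\max(1,(B_y\mathbf 1)_i)\,\max(1,(B_y^\top\mathbf 1)_j)} .$$
The network outputs $M_y\operatorname{clip}(x)$, where each entry of $x$ is clipped to $[-1,1]$. Computing $B_y^\top\mathbf 1$ and $B_y\mathbf 1$ takes $2h+1$ layers. Applying $M_y$ takes another $2h+1$.

On every graph, $M_y$ is nonnegative with row and column sums at most one. The network is therefore $1$-Lipschitz in $x$ for every $p$. Each output depends on boundedly many entries of $y$, each with Lipschitz constant $O_{h,\tau}(1/\Lambda)$. Each entry of $y$ also affects boundedly many outputs. For large $\Lambda$, the network is thus $(p,2)$-stable for all $p$.

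On $G_h$, take $x=0$ and let $y_i$ be $\Lambda$ times the level of $i$. The Jacobian with respect to $x$ is $M_y=B_y$. Within each copy of $H_h$, it sends the average over the leaves of $S$ to every leaf of $T$. The perturbation $\mathbf 1_S$ therefore has impact $2\tau\,2^h\ge|T|/2$. ∎
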